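# The sharp threshold for the output weights of deep sigmoid networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee proved that gradient flow trains a network of fixed width and depth to zero loss on linearly independent inputs, if the first layer starts at zero, the hidden weights are positive, and the output weights are large enough. We determine how large they must be for $n$ well-conditioned inputs with bounded labels, when each weight matrix starts with equal entries. For $\tanh$ the threshold has order $\sqrt n/\log n$, at every width and depth. Below it, there are nearly orthogonal data on which some points are misclassified forever. For a general sigmoid, the threshold is given by one equation involving the tail of its derivative. For a chain of arctangent units it has order $n^{1/8}$ at depth two and $n^{1/4}$ at every greater depth. Without biases, these exponents become $1/10$ and $1/6$.

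## 1. A threshold for the output weights

### 1.1 Background

Fix a depth $L\ge2$ and layer sizes $d_1,\dots,d_L$, with $d_L=1$. For $w=(W_1,b_1,\dots,W_L,b_L)$, let
$$f(x,w)=W_L\,\sigma(\cdots W_2\,\sigma(W_1x+b_1)+b_2\cdots)+b_L,\qquad S(w)=\frac1n\sum_{i=1}^n(y_i-f(x_i,w))^2 .$$
All layers are trained by the gradient flow $\dot w=-\nabla S(w)$. We write $X$ for the matrix with columns $x_1,\dots,x_n$.

Suppose that the inputs are linearly independent, and that $\sigma$ is $C^2$ with $\sigma(0)=0$ and $\sigma'>0$. Start from $W_1=0$, zero biases, and entrywise positive $W_2,\dots,W_{L-1}$. Chatterjee [3, Theorem 2.1] showed that the flow converges to a zero of $S$ once the entries of $W_L$ exceed an explicit number $A_0$. The proof checks a local Polyak–Łojasiewicz (PL) criterion, namely that for some radius $\varrho$,
$$4S(w_0)<\varrho^2\inf\{|\nabla S(w)|^2/S(w):\ |w-w_0|\le \varrho,\ S(w)\neq0\}.\tag{1.1}$$

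In this theorem the width does not grow with $n$, but the output weights do. For $\tanh$, labels $\pm1$ and $X^TX/n$ close to the identity, the stated $A_0$ is at least $e^{c\sqrt n}$. Tuning the radius lowers it to $C\sqrt n$ (Remark 2.2). We ask whether any growth is necessary, and if so, how much.

### 1.2 Main results

We call $\sigma$ a *sigmoid* if:

- it is odd and $C^2$, with $|\sigma|\le1$;
- $\sigma'$ is positive, and nonincreasing on $[0,\infty)$;
- for some $q>0$, the function $x^{1+q}\sigma'(x)$ is nonincreasing for large $x$.

A data set is *regular* if $|y_i|\le1$ for all $i$ and the eigenvalues of $X^TX/n$ lie in $[1/2,2]$.

We use the form of initialization that appears in the experiments of [3]. The matrix $W_1$ and the biases are zero. For $2\le\ell\le L-1$, every entry of $W_\ell$ equals a fixed $\delta_\ell>0$. Every entry of $W_L$ equals $A>0$. Let $A^*(n)$ be the infimum of those $A_0$ such that $S(w(t))\to0$ for all $A\ge A_0$ and all regular data sets of size $n$.

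We also treat networks without biases. Define an exponent $\nu$ as follows.

| | with biases | without biases |
|---|---|---|
| $L\ge3$ | $\nu=1$ | $\nu=2$ |
| $L=2$ | $\nu=3$ | $\nu=4$ |

For large $n$, let $A_\nu(n)$ be the unique solution of
$$A_\nu^{\,\nu}\,K\sigma'(K)=1,\qquad K=\sqrt n/A_\nu .\tag{1.2}$$
Equivalently, $K^{\nu-1}/\sigma'(K)=n^{\nu/2}$. Both $K$ and $A_\nu$ tend to infinity with $n$.

Constants $c,C>0$ may depend on $\sigma$, $L$, $d_1,\dots,d_L$ and the $\delta_\ell$. They do not depend on $n$, $A$ or the data.

**Theorem 1.1.** *Let $\sigma$ be a sigmoid. There are $c,C$ such that for all large $n$, all regular data and all $A\ge CA_\nu(n)$, the flow converges to a zero of $S$, and*
$$S(w(t))\le \exp\big(-cA^2\sigma'(K)^2t\big)\,S(w(0)).$$
*The matrices $W_2,\dots,W_L$ are entrywise positive along the flow and in the limit.*

The next result shows failure at all output scales below a threshold, on data that may be arbitrarily close to orthogonal.

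**Theorem 1.2.** *Let $\sigma$ be a sigmoid. Put $\nu=4$ if $L=2$ and $\nu=2$ if $L\ge3$, whether or not the network has biases. For each $\epsilon\in(0,1/2]$ there are $c,N_0$ with the following property. If $N\ge N_0$ and $n\ge2N+2$, there is a data set with labels in $\{-1,0,1\}$ and $\|X^TX/n-I\|\le\epsilon$, and a set $\mathcal I$ of at least $n/(2N+2)$ indices, such that*
$$y_if(x_i,w(t))<0\qquad\text{for all } i\in\mathcal I,\quad t>0,\quad 0<A\le cA_\nu(N).$$
*In particular, for these $A$, $S(w(t))\ge1/(2N+2)$ for all $t$.*

For networks without biases, the choice $N=\lfloor n/2\rfloor-1$ matches Theorem 1.1. The last theorem shows that the larger threshold for networks with biases is also attained.

**Theorem 1.3.** *Let $\sigma$ be a sigmoid and let the network have biases. If $L\ge3$, assume that $d_2=\dots=d_{L-1}=1$. For all large $n$ there are a regular data set and a value $A\ge cA_\nu(n)$ such that $S(w(t))\ge c/n$ for all $t$.*

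The proofs are in the Appendix.

### 1.3 How the threshold arises

The following picture is only a guide to the proofs. Take about $n$ orthogonal inputs with label $+1$. Add an outlier with label $-1$ that has correlation $\epsilon/\sqrt n$ with each of them. To fit the majority, the flow moves their first-layer pre-activations by about $1/A$. This carries the outlier a distance of order $\sqrt n/A$ in the wrong direction, into the flat part of $\sigma$.

Two effects then compete. The outlier's own gradient pulls it back slowly. Meanwhile the upper layers lower the output to reduce its error. The majority compensates by moving further out, which carries the outlier further out as well. Equation (1.2) marks the balance. If the second effect wins, a conservation law between the first two layers prevents the outlier from catching up.

## 2. Application to standard activations

### 2.1 The order of the threshold

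By (1.2), $K$ is nondecreasing in $n$. Hence $A_\nu(\lfloor n/2\rfloor-1)\ge A_\nu(n)/2$ for large $n$, and the three theorems give the following.

**Corollary 2.1.** *For every sigmoid, $A^*(n)\asymp A_\nu(n)$, except possibly when the network has biases and $d_\ell>1$ for some $2\le\ell\le L-1$. In that case $cA_2(n)\le A^*(n)\le CA_1(n)$.*

Solving (1.2) gives these orders for $A_\nu(n)$.

| $\sigma$ | $\nu=1$ | $\nu=2$ | $\nu=3$ | $\nu=4$ |
|---|---|---|---|---|
| $\tanh$, centered logistic | $\sqrt n/\log n$ | same | same | same |
| $\operatorname{erf}$ | $\sqrt{n/\log n}$ | same | same | same |
| $x/\sqrt{1+x^2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/6}$ |
| $\frac2\pi\arctan x$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/8}$ | $n^{1/10}$ |

In the first two rows $A_1\asymp A_2$, so the order of the threshold is determined for every architecture. If $\sigma'(x)\asymp x^{-1-q}$ for large $x$, then $A_\nu(n)\asymp n^{q/(2q+2\nu)}$. For these power tails we have not closed the gap in the exceptional case of Corollary 2.1.

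### 2.2 Comparison with earlier results

Large output scales are the basis of lazy training [4]. For shallow networks with smooth activations on well-conditioned data, Oymak and Soltanolkotabi [10] require width $m\gtrsim n$ with output weights $\pm m^{-1/2}$. This is an output layer of $\ell^1$ norm at least of order $\sqrt n$. Boix-Adserà and Littwin [2] give tight conditions for the accuracy of the linearized model, which is a different question from convergence. The criterion (1.1) has been extended to stochastic gradients [1] and to metric spaces [5].

Known obstructions to training include suboptimal local minima [6] and divergence to infinity [8]. The closest example to ours is in [9, Appendix B.4], where a training point that starts in the inactive region of a ReLU stays there. In our examples every point starts where $\sigma'$ is largest, and training itself causes the saturation. We know of no earlier lower bound on $A_0$, and of no guarantee for sigmoids below the scale $\sqrt n$ in this setting.

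Our proofs borrow three ideas. For a single monotone neuron, the distance to an interpolating solution decreases along the flow; see [11]. We adapt this to a solution that moves with the upper layers. We bound path lengths by the usual Łojasiewicz argument. Finally, identity (A.11) below is a form of the balancing law of [7]. Its version with the weight $\sigma/\sigma'$ appears in [12].

**Remark 2.2 (Unequal entries).** With equal entries, the units of each layer stay identical. At width one, this covers every initialization in [3, Theorem 2.1]. For general positive matrices, run the proof in [3] with radius $n^{-1/2}$. Regular data have $|x_i|\le\sqrt{2n}$, so all hidden pre-activations are bounded on this ball. The infimum in (1.1) is then at least $cA^2$, where $A$ is the smallest output weight, and $A\ge C\sqrt n$ suffices. Thus for $\tanh$ and regular data, the best possible $A_0$ in the full theorem of [3] lies between $c\sqrt n/\log n$ and $C\sqrt n$.

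**Remark 2.3 (Convergence through saturation).** Let $CA_\nu(n)\le A\ll\sqrt n$, and take the data of Theorem 1.2 with $N\asymp n$. The first step of §A.4 shows that some pre-activation reaches order $\sqrt n/A$. Theorem 1.1 says that it returns. So that theorem covers trajectories that leave the linear range of $\sigma$.

**Remark 2.4 (A fixed output scale).** For $\tanh$ and any fixed $A\ge2$, Theorem 1.2 applies with $N\asymp(A\log A)^2$. For all large $n$, a fraction of order $(A\log A)^{-2}$ of the training set is then misclassified forever.

**Remark 2.5 (Gradient descent).** By [3, Theorem 1.2], gradient descent from a point satisfying (1.1) converges to a zero of $S$ if the step size is small. The allowed step depends only on the radius, the margin in (1.1), the dimension and local derivative bounds. Near the limit in Theorem 1.1, positivity of the weights gives a PL inequality, so (1.1) holds uniformly on a neighborhood of that limit. Small-step gradient descent follows the flow into this neighborhood, and therefore also converges.

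Our lower bounds concern the flow. By the same approximation, they exclude any estimate $S(w_k)\le(1-\alpha\eta)^kS(w_0)$ with $\alpha>0$ independent of the small step size $\eta$.

## Appendix

### A.1 Preliminaries

The flow exists for all time, because $|w(t)-w(0)|^2\le tS(w(0))$. Unless it is stationary, it never meets a critical point, and $S$ decreases strictly. The definition of a sigmoid gives
$$y^{1+q}\sigma'(y)\le Cx^{1+q}\sigma'(x)\qquad(1\le x\le y).\tag{A.1}$$

Permuting the units of a hidden layer preserves both $S$ and the initialization. So at all times the rows of $W_1$ equal a common vector $u$, and the entries of $W_\ell$ equal a common number $v_\ell/d_{\ell-1}$ for $\ell\ge2$. Each bias vector has a common entry, which we again call $b_\ell$. Put
$$h_1(z)=\sigma(z),\qquad h_\ell(z)=\sigma(v_\ell h_{\ell-1}(z)+b_\ell),\qquad g(z)=v_Lh_{L-1}(z)+b_L .$$
Then $f(x_i,w)=g(z_i)$, where $z_i=u\cdot x_i+b_1$. The flow becomes
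$$\dot u=-\frac1{d_1}\nabla_uS,\qquad \dot v_\ell=-\frac{d_{\ell-1}}{d_\ell}\partial_{v_\ell}S,\qquad \dot b_\ell=-\frac1{d_\ell}\partial_{b_\ell}S.\tag{A.2}$$

When $A\ge1$, set
$$\theta=(v_2,b_2,\dots,v_{L-1},b_{L-1},\,v_L/A,\,b_L/A),$$
omitting the biases if the network has none. Write $g(z)=AF(z,\theta)$. Neither $F$ nor the initial value $\theta_0$ depends on $A$. We have $\dot\theta=-B\nabla_\theta S$, where $B$ is a constant positive diagonal matrix with
$$\|B\|\le C\beta,\qquad \beta:=\begin{cases}1,&L\ge3,\\ A^{-2},&L=2.\end{cases}$$

The function $F$ depends on $z$ only through $\sigma(z)\in[-1,1]$. Hence there is a constant $\rho>0$ such that, for $|\theta-\theta_0|\le\rho$, all $v_\ell$ are positive and
$$\partial_zF(z,\theta)\asymp\sigma'(z),\qquad |F|+|\nabla_\theta F|\le C\qquad(z\in\mathbb R).\tag{A.3}$$

### A.2 Proof of Theorem 1.1

We may assume that $S(w(0))>0$. Let $A\ge MA_\nu$, where $M$ is a large constant to be chosen. No other constant in this proof depends on $M$. Put $\omega=K\sigma'(K)$, so that by (1.2),
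$$A^{-\nu}\le\omega/M.\tag{A.4}$$
On $\mathbb R^n$ we use the inner product $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$ and its norm $\|\cdot\|$.

**Step 1: a moving target.** We have $F(0,\theta_0)=0$. After decreasing $\rho$, the implicit function theorem gives a $C^2$ function $Z$ with
$$F(Z(a,\theta),\theta)=a,\qquad |Z|\le\tfrac12\qquad(|a|\le\rho,\ |\theta-\theta_0|\le\rho).$$
For large $n$ we have $1/A\le\rho$. Define
$$\xi_i=z_i-Z(y_i/A,\theta),\qquad E_i=F(z_i,\theta)-y_i/A,\qquad \varphi_i=2A^2E_i\,\partial_zF(z_i,\theta).$$
Then $S=A^2\|E\|^2$. By (A.3), $E_i$ has the sign of $\xi_i$, and $|E_i|\asymp\min(|\xi_i|,1)$.

Let $J$ be the matrix with rows $J_i=\nabla_\theta Z(y_i/A,\theta)$. Then $|J_i|\le C\tau$, where $\tau=1$ with biases and $\tau=1/A$ without. The second case holds because $Z(0,\theta)\equiv0$ there. In all four cases,
$$\beta\tau=A^{1-\nu},\qquad \beta\le A^{2-\nu}.$$

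The function $z\mapsto\nabla_\theta F(z,\theta)+\partial_zF(z,\theta)J_i$ is bounded and $C^1$, and it vanishes at $Z(y_i/A,\theta)$. So its value $R_i$ at $z_i$ satisfies $|R_i|\le C|E_i|$. Put $R=2A^2n^{-1}\sum_iE_iR_i$. Then $|R|\le CS$, and
$$\dot\theta=n^{-1}BJ^T\varphi-BR,\qquad |\dot\theta|\le CA^{1-\nu}\|\varphi\|+CA^{2-\nu}S.\tag{A.5}$$

Let $H_0=(X^TX+\mathbf 1\mathbf 1^T)/(nd_1)$, omitting $\mathbf 1\mathbf 1^T$ if there are no biases. By (A.2),
$$\dot z=-H_0\varphi,\qquad -\dot S\ge\langle\varphi,H_0\varphi\rangle\ge c\|\varphi\|^2 .$$
Consequently
$$\dot\xi=-H\varphi+JBR,\qquad H:=H_0+n^{-1}JBJ^T .$$
The eigenvalues of $H$ lie in $[c,C]$. Since $|\dot J_i|\le C|\dot\theta|$, the operator norm of $\dot H$ is at most $C|\dot\theta|$.

Set $V=\langle\xi,H^{-1}\xi\rangle\asymp\|\xi\|^2$. Then $0<V(0)\le C/A^2$, and
$$\dot V\le-2\langle\xi,\varphi\rangle+CA^{1-\nu}\sqrt V\,S+C_0V|\dot\theta|.\tag{A.6}$$

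**Step 2: control of $V$.** Fix $\rho'\le\rho$ with $e^{C_0\rho'}\le2$. Let $T$ be the first time at which $V=3V(0)$ or $\int_0^T|\dot\theta|\,dt=\rho'$. We will show that $T=\infty$.

Before time $T$ we have $\|\xi\|\le C/A$. For large $M$ and $n$, this gives
$$|z_i|\le\tfrac12+C\sqrt n/A\le\tfrac12+CK/M\le K .$$
By (A.1), $\max(1,x)\sigma'(x)\ge c\omega$ on $[0,K]$. Hence
$$\xi_i\varphi_i\ge cA^2E_i^2\max(1,|z_i|)\,\sigma'(z_i)\ge c\omega A^2E_i^2 ,$$
and so $\langle\xi,\varphi\rangle\ge c\omega S$. By (A.4), the middle term of (A.6) is at most $C\omega S/M$. For large $M$ we obtain $\dot V\le-c\omega S+C_0V|\dot\theta|$. Gronwall's inequality yields
$$V\le2V(0)\ \text{ up to time } T,\qquad \int_0^TS\,dt\le\frac{C}{A^2\omega}.\tag{A.7}$$

**Step 3: control of $\theta$.** For $x\ge1$, the fraction of indices with $|z_i|>x$ is at most $4\|\xi\|^2/x^2$. Since $|E_i|\le C$, these indices contribute at most $C/x^2$ to $S$. Recall that $S\le1$, and take $x=C_1/\sqrt S$ with $C_1\ge1$ large. The remaining indices then contribute at least $S/2$. Therefore
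$$\|\varphi\|\ge cA\sqrt S\;\sigma'\big(\min(K,C_1/\sqrt S)\big).\tag{A.8}$$
Use $\|\varphi\|\le-C\dot S/\|\varphi\|$ and change variables to $x=C_1/\sqrt S$. This gives
$$\int_0^T\|\varphi\|\,dt\le\frac CA\int_1^\infty\frac{dx}{x^2\sigma'(\min(K,x))}\le\frac C{A\omega}.$$
For the last inequality, (A.1) bounds the integrand by $Cx^{q-1}/(K^q\omega)$ on $[1,K]$, and the integral over $[K,\infty)$ equals $1/\omega$.

Together with (A.4), (A.5) and (A.7), this gives
$$\int_0^T|\dot\theta|\,dt\le CA^{-\nu}/\omega\le C/M<\rho'$$
for large $M$. Neither condition defining $T$ can occur, so $T=\infty$.

Now (A.8) gives $|\nabla S|^2=-\dot S\ge\alpha S$ for all time, where $\alpha=cA^2\sigma'(K)^2$. This proves the stated rate. It also gives $|\dot w|\le-\dot S/\sqrt{\alpha S}$, so the path has finite length and converges. The weights remain positive because $|\theta-\theta_0|\le\rho$. ∎

### A.3 A trapping lemma

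Both lower bounds use a *block* of points indexed by $0,1,\dots,N$. The point $0$ has label $-a$, and the others have label $a>0$. Let $G$ be the matrix with unit diagonal, with $G_{0i}=G_{i0}=\epsilon/\sqrt N$ for $i\ge1$, and with all other entries zero. Its eigenvalues are $1$ and $1\pm\epsilon$. Put $\kappa=\epsilon\sqrt N$. From now on, constants may depend on $\epsilon\in(0,1/2]$.

Write $z$ for the common pre-activation of the points $1,\dots,N$, and $\zeta$ for that of the point $0$. Set
$$r=a-g(z),\qquad s=a+g(\zeta),\qquad \gamma_\ell=\partial g/\partial b_\ell .$$
In both constructions, a constant rescaling of time will turn (A.2) into the system
$$\begin{gathered}z=P-\epsilon^2Q/\kappa,\qquad \zeta=\kappa P-Q,\qquad \dot P=rg'(z),\qquad \dot Q=sg'(\zeta),\\ \dot v_\ell=\mu\frac{d_{\ell-1}}{d_\ell}\Big(r\,\partial_{v_\ell}g(z)-\frac sN\partial_{v_\ell}g(\zeta)\Big),\qquad \dot b_\ell=\frac{\iota\mu}{d_\ell}\Big(r\gamma_\ell(z)-\frac sN\gamma_\ell(\zeta)\Big),\end{gathered}\tag{A.9}$$
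for $2\le\ell\le L$. Here $P(0)=Q(0)=0$, $\mu\asymp1$ is constant in time, and $\iota\in\{0,1\}$.

Differentiating the residuals gives
$$\dot r=-\Gamma_{11}r+\Gamma_{12}s/N,\qquad \dot s=\Gamma_{12}r-\Gamma_{22}s,$$
with continuous coefficients, where
$$\Gamma_{12}=\kappa g'(z)g'(\zeta)+\mu\sum_{\ell=2}^L\frac{\gamma_\ell(z)\gamma_\ell(\zeta)}{d_\ell}\big(\iota+d_{\ell-1}h_{\ell-1}(z)h_{\ell-1}(\zeta)\big).\tag{A.10}$$
The coefficient $\Gamma_{11}$ is the same expression with $\kappa$ replaced by $1$ and $\zeta$ by $z$. As long as $\Gamma_{12}\ge0$, this linear system has nonnegative off-diagonal coefficients, so $r$ and $s$ stay positive.

Let $\psi=\sigma/\sigma'$, which is increasing on $[0,\infty)$. The chain rule gives $v_2\,\partial_{v_2}g(x)=\psi(x)g'(x)$. Hence, with $\mu_2=\mu d_1/d_2$,
$$v_2\dot v_2=\mu_2\big(\psi(z)\dot P-\psi(\zeta)\dot Q/N\big).\tag{A.11}$$
Since $v_2^2$ cannot become negative, this identity limits the growth of $Q$.

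**Lemma A.1.** *There is a constant $C_*$ with the following property. Suppose that a solution of (A.9) has $P(t_0)=p\in(0,1]$, and*
$$0\le Q(t_0)\le\kappa p/8,\qquad \kappa p\ge C_*,\qquad \kappa p\,\psi(\kappa p/4)\ge C_*N\big(1+v_2(t_0)^2\big).\tag{A.12}$$
*Suppose also that $\dot P,\dot Q\ge0$ on $[t_0,t_1)\setminus D$, where the measurable set $D\subseteq[t_0,t_1)$ satisfies*
$$\int_D\big(|\dot P|+|\dot Q|/\kappa+|\dot v_2|\big)\,dt\le p/8 .$$
*Then $\zeta>z>0$ on $[t_0,t_1]$.*

*Proof.* Put $\bar P(t)=P(t_0)+\int_{[t_0,t]\setminus D}\dot P$, and define $\bar Q$ in the same way. Both are nondecreasing, and
$$|P-\bar P|+|Q-\bar Q|/\kappa\le\bar P/8 .$$
As long as $\bar Q\le\kappa\bar P/2$, it follows that
$$\tfrac34\bar P\le z\le\tfrac54\bar P,\qquad \zeta\ge\tfrac38\kappa\bar P\ge\tfrac34\bar Q.\tag{A.13}$$
Since $\kappa\ge C_*$, these bounds imply $\zeta>z>0$. So it suffices to exclude a first time $t\le t_1$ at which $\bar Q=\kappa\bar P/2$. Suppose that there is one. Put
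$$x=\bar P(t)\ge p,\qquad U=\max_{[t_0,t]}|v_2| .$$

Integrate $v_2\dot v_2$, using (A.11) off $D$ and the hypothesis on $D$. For every $t'\in[t_0,t]$,
$$\tfrac12v_2(t')^2+\frac{\mu_2}N\int_{t_0}^{t'}\psi(\zeta)\,d\bar Q\le\tfrac12v_2(t_0)^2+\mu_2\,x\psi(2x)+U/8 .$$
Choosing $t'$ where $|v_2|=U$ gives $U^2\le C\big(1+v_2(t_0)^2+x\psi(2x)\big)$.

Now choose $t'=t$. The function $\bar Q$ crosses the interval $[\kappa x/3,\kappa x/2]$. While it does so, $\zeta\ge\kappa x/4$ by (A.13). Therefore
$$\kappa x\,\psi(\kappa x/4)\le C_2N\big(1+v_2(t_0)^2+x\psi(2x)\big).\tag{A.14}$$

We claim that $\psi(\kappa x/4)\ge cC_*^q\,\kappa\,\psi(2x)$.

- If $2x\ge1$, then (A.1) gives $\psi(\kappa x/4)/\psi(2x)\ge c\kappa^{1+q}$, and $\kappa\ge C_*$.
- If $2x<1$, then $\psi(2x)\le Cx$ and $\psi(\kappa x/4)\ge c(\kappa x)^{1+q}$, and $\kappa x\ge C_*$.

This proves the claim. Since $N=\kappa^2/\epsilon^2$, for large $C_*$ the term $C_2Nx\psi(2x)$ is at most half the left side of (A.14). Hence
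$$\kappa x\,\psi(\kappa x/4)\le2C_2N\big(1+v_2(t_0)^2\big).$$
As $x\ge p$, this contradicts (A.12) when $C_*>2C_2$. ∎

### A.4 Proof of Theorem 1.2

Let $k=\lfloor n/(2N+2)\rfloor$. Choose inputs for which $X^TX/n$ is block diagonal, with $2k$ copies of $G$ and the identity on any remaining indices. Give $k$ blocks the labels of §A.3 with $a=1$, and give the other $k$ blocks the opposite labels. The remaining points get label $0$. Let $\mathcal I$ consist of the point $0$ of each block, so that $|\mathcal I|=2k\ge n/(2N+2)$.

When the biases vanish, $g$ is odd and its derivatives with respect to the biases are even. Consider the configurations with zero biases, pre-activations $(z,\zeta)$ on the first $k$ blocks, $(-z,-\zeta)$ on the other blocks, and $0$ elsewhere. The bias gradients cancel on this set, and the set is invariant under the flow. After time is multiplied by $2/d_1$, the flow is (A.9) with $\iota=0$ and $\mu=2kNd_1/n$.

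If some $v_\ell$ vanished at a time $t>0$, then $g$ would be zero and $S$ would equal its initial value. This is impossible, so all $v_\ell$ stay positive. It therefore suffices to prove that $\zeta>0$ for all $t>0$.

Put $\bar A=\max(A,1)$. In this proof, $A_\nu$ and $K$ are evaluated at $N$. We take $A\le c_1A_\nu$ with $c_1$ small. For large $N$ we then have $\bar A\le c_1A_\nu=o(\sqrt N)$.

**Step 1: the initial phase.** Let $z_0=c_0/\bar A$, with $c_0$ a small constant. Let $t_0$ be the first time at which $|z|=z_0$ or some $v_\ell$ equals $v_\ell(0)+1$. Before $t_0$,
$$|g(z)|\le C\bar Az_0\le\tfrac12,\qquad |s|\le C\bar A,\qquad g'(\zeta)\le g'(0)\le Cg'(z).$$
Hence $|\dot Q|\le C\bar A\dot P\le\kappa\dot P/8$. For $0<t\le t_0$ it follows that
$$\dot z\ge\dot P/2,\qquad \zeta\ge\kappa P/2>z>0,\qquad s>0,\qquad 0\le Q\le\kappa P/8,\qquad z\le P\le2z.$$

Using $\sigma'\le\sigma'(0)$ in each layer gives $v_\ell\,\partial_{v_\ell}g(z)\le zg'(0)$. Also $\partial_{v_\ell}g(\zeta)\ge0$. So
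$$v_\ell\dot v_\ell\le Crzg'(0)\le Cz\dot z,\qquad\text{and hence}\qquad v_\ell^2\le v_\ell(0)^2+Cc_0^2 .$$
For small $c_0$, no $v_\ell$ reaches $v_\ell(0)+1$. If $t_0=\infty$, we are done. Otherwise $p:=P(t_0)\in[z_0,2z_0]$.

**Step 2: trapping.** Given $M\ge1$, choose $c_1$ so small that $\kappa p/4\ge MK$. By (1.2),
$$\kappa p\,\psi(\kappa p/4)\ge4MK\psi(K)=4M\sigma(K)\,NA_\nu^{\nu-2}.$$
On the other hand, $1+v_2(t_0)^2\le CA_\nu^{\nu-2}$. Indeed, $v_2(0)$ is a constant when $L\ge3$, and it equals $d_1A$ when $L=2$. So (A.12) holds for large $M$.

As long as $\zeta>z>0$, every term of (A.10) is nonnegative. Thus $r,s>0$ and $\dot P,\dot Q\ge0$. Lemma A.1 with $D=\emptyset$ shows that there is no first time after $t_0$ at which $\zeta>z>0$ fails. ∎

### A.5 Proof of Theorem 1.3

Use a single block, with $n=N+1$, $\epsilon=1/7$, and a small constant $a\in(0,1]$ to be fixed below. Choose inputs with
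$$X^TX=\tfrac74\,nG-\mathbf 1\mathbf 1^T .$$
The eigenvalues of $X^TX/n$ lie in $[1/2,2]$, so such inputs exist and the data are regular. The term $-\mathbf 1\mathbf 1^T$ cancels the contribution of $b_1$ to the motion of the pre-activations. After time is multiplied by $7/(2d_1)$, the flow is (A.9) with $\iota=1$ and $\mu=4Nd_1/(7n)$.

The products $g'(z)g'(\zeta)$ and $\gamma_\ell(z)\gamma_\ell(\zeta)$ are nonnegative whatever the signs of the weights. For $\ell\ge3$ we have $d_{\ell-1}=1$ and $|h_{\ell-1}|\le1$. So every term of (A.10) is nonnegative whenever $z,\zeta\ge0$. This is the only use of the assumption on the widths.

Let $m=(Nr-s)/n$ be the mean residual. Then
$$S=m^2+\frac N{n^2}(r+s)^2,\qquad r+s=2a+g(\zeta)-g(z).\tag{A.15}$$
Put $S_*=4a^2N/n^2$, the loss of the best constant predictor. In Steps 1 and 2 we take $A=c_1A_\nu(n)$, with $c_1$ small, and show that $\zeta>z$ until the loss reaches $S_*$. Note that $\beta=A^{1-\nu}$.

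**Step 1: the biases push $P$ to a constant level.** Let $p\le1/2$ be a small constant. Let $t_0$ be the first positive time at which
$$P=p,\qquad\text{or}\qquad |\theta-\theta_0|=\rho,\qquad\text{or}\qquad |Q|=\kappa P/8 .$$
Since $\dot P(0)=\dot Q(0)>0$, we have $t_0>0$. On $(0,t_0)$,
$$P/2\le z\le2P\le1,\qquad \zeta\ge\kappa P/2>z .$$
So $r,s>0$ there, and $P$ and $Q$ increase.

By (A.3), $g'(z)\asymp A$, $g'(\zeta)\asymp A\sigma'(\zeta)$ and $\Gamma_{11}\le CA^2$. In particular $\int_0^t\Gamma_{11}r\le CAP$. The term $\ell=2$ of (A.10) gives $\Gamma_{12}\ge c\beta A^2$, since $\gamma_2\asymp A$ for $L\ge3$ and $\gamma_2=1$ for $L=2$. Also $r\le2a$, because $S\le a^2$. Integrating the equation for $r$ gives
$$\frac{\beta A}N\int_0^ts\le C(P+a/A).\tag{A.16}$$
Since $|\dot\theta|\le C\beta A(r+s/N)$, we get $|\theta-\theta_0|\le C(p+1/A)$. These constants do not depend on $a$. Fix $p$, independently of $a$, so that this bound is less than $\rho$ for large $n$.

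Next we bound $Q$. Let $t_*$ be the first time at which $r=a/2$. Before $\min(t_*,t_0)$, the bound $s\le CA$ gives
$$\dot Q\le(CA/a)\dot P\le\kappa\dot P/16$$
for large $n$. If $t_*<t_0$, then $a/2\le\int_0^{t_*}\Gamma_{11}r\le CAP(t_*)$. Therefore, on $[t_*,t_0]$,
$$a/A\le CP,\qquad \zeta\ge MK,\qquad\text{where } M=ca/c_1 .$$
Take $c_1\le1$ so small that $M\ge1$. By (A.1) and (1.2),
$$\sqrt n\,\sigma'(MK)\le CA_\nu^{1-\nu}/M\le C\beta/M .$$
So (A.16) gives
$$Q(t)-Q(t_*)\le CA\,\sigma'(MK)\int_0^ts\le\frac{CN}\beta\,\sigma'(MK)\,P\le\frac{C}{M}\kappa P .$$
If $c_1$ is small enough in terms of $a$, then $Q<\kappa P/8$ throughout. Thus either $t_0=\infty$, and $\zeta>z$ for all $t>0$, or $P(t_0)=p$.

**Step 2: trapping.** Suppose that $t_0<\infty$. For large $n$ we have $\kappa p/4\ge K$. By (A.1) and (1.2),
$$\kappa p\,\psi(\kappa p/4)\ge\frac{cN}{K\sigma'(K)}=cNA_\nu^\nu,\qquad 1+v_2(t_0)^2\le CA_\nu^{\nu-1}.$$
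Since $A_\nu\to\infty$, (A.12) holds for large $n$. Also $S(t_0)>S_*$ by (A.15), because $g$ is increasing at time $t_0$.

Consider an interval $[t_0,t_1)$ on which $S>S_*$ and $\zeta>z>0$. There $r,s>0$. Let $D$ be the set of times in this interval at which $v_2\cdots v_L<0$. Off $D$, we have $\dot P,\dot Q\ge0$.

On $D$ the function $g$ is decreasing, so $0<r+s<2a$. Then (A.15) gives
$$|\nabla S|\ge|\partial_{b_L}S|=2|m|\ge2\sqrt{S-S_*}.$$
The length of the path during $D$ is therefore at most
$$\int_D\frac{-\dot S}{|\nabla S|}\,dt\le\int_{S_*}^{a^2}\frac{dS}{2\sqrt{S-S_*}}\le a .$$

Regularity of the data gives $|\dot z|+|\dot\zeta|/\kappa\le C|\dot w|$. By (A.9), $P$ and $Q/\kappa$ are linear combinations of $z$ and $\zeta/\kappa$ with bounded coefficients. Hence
$$\int_D\big(|\dot P|+|\dot Q|/\kappa+|\dot v_2|\big)\,dt\le Ca ,$$
with $C$ independent of $a$ and $c_1$. Fix $a$ so that $Ca\le p/8$. Lemma A.1 then gives $\zeta>z>0$ at time $t_1$ as well.

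We conclude that $\zeta>z$ at all positive times up to and including the first time, if there is one, at which $S=S_*$.

**Step 3: a connectedness argument.** Keep the data fixed and let $A$ vary. Let $\mathcal A_\pm$ be the set of $A>0$ for which, at some time, $S<S_*$ and $\pm(\zeta-z)>0$. Both sets are open, by continuous dependence on the initial condition.

By (A.15), $\zeta=z$ forces $S\ge S_*$. Since $S$ decreases, the two sets are disjoint, and their union consists exactly of those $A$ for which $\inf_tS<S_*$.

Every sufficiently large $A$ lies in $\mathcal A_-$. Indeed, by Theorem 1.1 the flow converges to a point at which $g$ is increasing and $g(\zeta)=-a<a=g(z)$.

The value $c_1A_\nu$ does not lie in $\mathcal A_-$. By Steps 1 and 2, if its loss ever falls below $S_*$, it first does so while $\zeta>z$.

The connected set $[c_1A_\nu,\infty)$ therefore cannot be covered by $\mathcal A_+$ and $\mathcal A_-$. For a value of $A$ in neither set, $S(w(t))\ge S_*\ge c/n$ for all $t$. ∎
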